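\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\val}{\mathsf{val}}
\DeclareMathOperator{\poly}{poly}

\title{Beating $1-1/e$ for Online Euclidean Bipartite Matching\\ in $O(d)$ Time per Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online weighted bipartite matching with free disposal, $n$ offline vertices are known, the other vertices arrive one by one, and each offline vertex keeps its heaviest assigned edge. Hu, Song, Tao, Xu, Yin and Zhuo studied the case in which the vertices are points of $\R^d$. With Euclidean distances as weights and $n$ arrivals, they obtained competitive ratio $1/2-\epsilon$ in $\widetilde O(\epsilon^{-2}(n+d))$ time per arrival. For general weights, the best known ratio is $0.6$, and $1-1/e\approx0.632$ cannot be exceeded. We show that distance weights admit expected ratio $0.648$ in $O(d)$ time per arrival, for all sufficiently large $n$. Each arrival evaluates only a constant number of distances. No algorithm that evaluates $o(n)$ distances per arrival, and learns nothing else about it, can beat $1/\sqrt2$. For inner product weights, we obtain ratio $0.508$ in sublinear time, with the same additive error as the earlier $1/2$ guarantee.
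\end{abstract}

\section{Introduction}

Online bipartite matching models the assignment of arriving users to a known set of items \cite{kvv90}. Edge weights are usually studied with \emph{free disposal} \cite{fkm09}: an item may receive several users, but only its heaviest edge counts. The greedy algorithm is $1/2$-competitive. The best known ratio is $0.6$, due to Farhadi and Hajiaghayi \cite{fh26}. No algorithm beats $1-1/e+o(1)$, even if it knows that exactly $n$ users will arrive \cite{kvv90}.

Hu, Song, Tao, Xu, Yin and Zhuo \cite{hst22} considered weights computed from feature vectors in $\R^d$, either as distances or as inner products. Reading all weights of one arrival then costs $nd$ time. They reduced this cost by running greedy on estimated weights, so their guarantees stop at $1/2$. For distances, their time per arrival also remains linear in $n$. We therefore ask:
\begin{center}
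{\it Can the geometry of the weights improve the competitive ratio as well as the running time?}
\end{center}

This paper makes two contributions.
\begin{itemize}
\item For distance weights, we pass the $1-1/e$ barrier in time independent of $n$. We show that the weight of an optimal Euclidean matching is at most a weighted average of all distances between its endpoints, with bounded coefficients. A sample of constant size captures this average, and a fixed allocation rule competes with it without knowing the coefficients.
\item For both kinds of weights, we pass $1/2$ in sublinear time for every number of arrivals, up to an additive error in the inner product case. This part combines known tools.
\end{itemize}

\paragraph{Roadmap}
Section~\ref{sec:pre} collects the results that we cite. Section~\ref{sec:match} defines the problem and proves the inequalities behind the ratios. Section~\ref{sec:ds} builds two data structures. Section~\ref{sec:comb} assembles the algorithms and proves upper bounds on the ratio.

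\subsection{Our Results}

\begin{definition}[Informal version of Definition~\ref{def:problem}]
We are given $n$ offline points in $\R^d$. Then $m$ online points arrive, and each is assigned on arrival. The value $\alg$ is the sum, over offline points, of the heaviest assigned weight. The value $\opt$ is the maximum weight of a matching.
\end{definition}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:i1}
Let $w(u,v)=\|u-v\|_2$, and let $n$ exceed an absolute constant. There is an online algorithm with $O(nd)$ preprocessing time and $O(d)$ expected time per arrival such that, after any $m\ge n$ arrivals,
\[
\E[\alg]\ge 0.648\cdot\opt .
\]
If $m<n$ is known in advance and exceeds the same constant, this ratio holds with $O(dn/m)$ expected time per arrival.
\end{theorem}

Theorem~1.2 of \cite{hst22} is stated for $n$ online points, and gives ratio $1/2-\epsilon$ in time $\widetilde O(\epsilon^{-2}(n+d))$. Theorem~\ref{thm:i1} improves both quantities. It also improves on the ratio $0.6$ of \cite{fh26}, which to our knowledge was the best for distance weights at any running time. Theorem~\ref{thm:upper} shows that the optimal ratio is at most $3/4$, and at most $1/\sqrt2$ with $o(n)$ distance evaluations per arrival.

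The second result needs neither a large instance nor any knowledge of $m$.

\begin{theorem}[Informal version of Theorem~\ref{thm:any}]\label{thm:i2}
Let $w(u,v)=\langle u,v\rangle$ with $\|u\|_2\le D$ and $\|v\|_2\le1$, and let $0<\tau<D$. There is an online algorithm with $\widetilde O((D/\tau)\,d\,n^{1-\tau/(2D)})$ expected time per arrival such that, at all times,
\[
\E[\alg]\ge0.508\,(\opt-n\tau).
\]
For distance weights and $\kappa\in(0,1)$, expected time $\widetilde O(dn^{\kappa^2})$ suffices for $\E[\alg]\ge0.508\,\kappa\cdot\opt$.
\end{theorem}

Theorem~1.4 of \cite{hst22} gives $\frac12\min\{(1-\epsilon)\opt,\opt-n\tau\}$ with exponent $\frac{1-y}{1-y+2\epsilon y}$, where $y=\tau/D$. Our exponent $1-y/2$ is smaller whenever $\epsilon\le(1-y)/4$.

These results have limitations. The guarantees hold in expectation against an oblivious adversary, as in \cite{fhtz20,fh26}, whereas those of \cite{hst22} hold with high probability. The constants in Theorem~\ref{thm:i1} are very large, so that result is asymptotic. Theorem~\ref{thm:i2} improves the ratio available in sublinear time, but does not reach $0.6$.

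\subsection{Related Work}

\paragraph{Online Weighted Bipartite Matching.}
Fahrbach, Huang, Tao and Zadimoghaddam \cite{fhtz20} obtained ratio $0.5086$ through online correlated selection. Later ratios include $0.519$ \cite{ghh21}, $0.5368$ \cite{bc21} and $0.6$ \cite{fh26}. These algorithms read every weight. For metric weights without disposal, Kalyanasundaram and Pruhs \cite{kp93} proved that the best deterministic ratio is $1/3$. Fractional matchings with small entries can be rounded online almost without loss \cite{cw18,bsvw24}. We need such a statement with disposal, and include a proof.

\paragraph{Geometry of Maximum Matchings.}
Equally many red and blue points can be matched so that the diametral balls of the edges share a point \cite{ppv24}. Hence the maximum matching is within a factor $\sqrt2$ of the cheapest star; see also \cite{ps23}. Lemma~\ref{lem:kernel} was motivated by this fact.

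\paragraph{Data Structures for Matching.}
Feng et al.~\cite{ffl25} apply near neighbor search to online matching with inverse-distance weights and an adaptive adversary. Our second algorithm uses the random projection method for furthest neighbors \cite{i03,psss17}. We do not use the more recent furthest neighbor structures, such as \cite{hm26}.

\section{Preliminaries}\label{sec:pre}

Section~\ref{sec:ocs} recalls correlated selection, which only Theorem~\ref{thm:i2} needs. Section~\ref{sec:other} recalls two classical facts.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $(z)_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean norm. Point sets may contain repeated points, and $n\ge3$. The notation $\widetilde O$ hides powers of $\log(nm)$. Real arithmetic, square roots, logarithms, floors, and uniform or Gaussian samples have unit cost.

\subsection{Online Correlated Selection}\label{sec:ocs}

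\begin{theorem}[\cite{fhtz20}]\label{thm:ocs}
Let $\gamma=0.109$. There is a randomized online procedure that receives pairs of distinct elements and selects one element of each pair in $O(1)$ time, with the following property. Fix the input and an element $u$. In the sequence of pairs containing $u$, mark $j$ pairs that form $\ell$ maximal consecutive runs. Then $u$ is selected from none of the marked pairs with probability at most $2^{-j}(1-\gamma)^{j-\ell}$.
\end{theorem}

\subsection{Other Useful Facts}\label{sec:other}

Birkhoff's theorem says that a doubly stochastic matrix is a convex combination of permutation matrices. Hoeffding's inequality \cite{h63} says that a sum of at most $K$ samples, drawn without replacement from a list of numbers in $[0,c]$, exceeds its mean by $z>0$ with probability at most $\exp(-2z^2/(c^2K))$.

\section{Online Weighted Bipartite Matching Beyond Greedy}\label{sec:match}

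Section~\ref{sec:def} defines the problem. Section~\ref{sec:kernel} bounds the Euclidean optimum by an average, and Section~\ref{sec:rule} gives an allocation rule that competes with this average. Section~\ref{sec:price} treats general weights through prices.

\subsection{The Online Matching Problem}\label{sec:def}

\begin{definition}[Following \cite{hst22}]\label{def:problem}
Fix a nonnegative weight function $w$. An online matching algorithm has three operations.
\begin{itemize}
\item \textsc{Init}$(U)$ receives $n$ offline points in $\R^d$.
\item \textsc{Update}$(v)$ receives an online point and assigns it to some $u\in U$.
\item \textsc{Query}$()$ returns $\alg=\sum_{u\in U}\max\{w(u,v):v\text{ assigned to }u\}$, where $\max\emptyset=0$.
\end{itemize}
The arrivals $v_1,\dots,v_m$ are fixed in advance. Let $\opt_k$ be the maximum weight of a matching with $k$ edges, so that $\opt=\opt_{\min\{n,m\}}$.
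\end{definition}

We allow an algorithm to discard an arrival, since assigning it arbitrarily cannot decrease $\alg$. Storing the heaviest weight at each $u$, together with the sum of these weights, makes \textsc{Query} take $O(1)$ time.

\begin{definition}[Fractional allocation]
Write $w_{ut}=w(u,v_t)$. An allocation is an array $x_{ut}\ge0$ with $\sum_ux_{ut}\le1$ for every $t$. Its value is
\[
\val(x)=\max\Big\{\sum_{u,t}w_{ut}y_{ut}\ :\ 0\le y\le x,\ \ \sum_ty_{ut}\le1\text{ for every }u\Big\}.
\]
Thus each offline point keeps the heaviest unit of the mass that it receives.
\end{definition}

\subsection{The Euclidean Optimum Is Bounded by an Average}\label{sec:kernel}

Define $\phi(q)=\min\{\sqrt{2q},\,5/2\}$ for $q\ge0$.

\begin{lemma}\label{lem:kernel}
Let $u_1,\dots,u_k,v_1,\dots,v_k\in\R^d$ and $w_{ij}=\|u_i-v_j\|$. Let $W$ be the maximum weight of a perfect matching. There is a matrix $q\in[0,9]^{k\times k}$, all of whose rows and columns have average $1$, such that
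\[
W\le\frac1k\sum_{i,j}w_{ij}\,\phi(q_{ij}).
\]
\end{lemma}
\begin{proof}
Number the points so that $W=\sum_iw_{ii}$. Choose unit vectors $e_i$ with $\langle u_i-v_i,e_i\rangle=w_{ii}$, and put
\[
\mu=\frac1k\sum_ie_i,\qquad s=\|\mu\|\le1,\qquad z_{ij}=e_i+e_j-\mu,\qquad \pi_{ij}=\|z_{ij}\|\le2+s.
\]
The average of $z_{ij}$ over $j$ is $e_i$, and its average over $i$ is $e_j$. Therefore
\begin{equation}\label{eq:flow}
W=\frac1k\sum_{i,j}\langle u_i-v_j,z_{ij}\rangle\le\frac1k\sum_{i,j}w_{ij}\pi_{ij}.
\end{equation}
The vectors $e_i-\mu$ have mean zero and mean squared norm $1-s^2$. So every row and column of $(\pi_{ij}^2)$ has average $2-s^2$. Set $q_{ij}=\pi_{ij}^2/(2-s^2)\le9$.

Let $\rho=\sqrt{1-s^2/2}$ and $c=5\rho/2$. Then $\pi_{ij}=\rho\sqrt{2q_{ij}}=\rho\,\phi(q_{ij})+(\pi_{ij}-c)_+$. Since $1-\rho=s^2/(2+2\rho)$ and $1/\sqrt2\le\rho\le1$, we have $s^2/4\le1-\rho\le0.3s^2$. For $0<\pi\le2+s$,
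\[
\frac{\pi-c}{\pi^2}\le\frac{2+s-c}{(2+s)^2}\le\frac{3s^2+4s-2}{4(2+s)^2}\le\frac{s^2}{4(2-s^2)}\le\frac{1-\rho}{2-s^2}.
\]
The first step holds because the left side increases on $(0,2c]$ and $2c>3$. The second and fourth steps use the bounds on $1-\rho$. The third step uses the identity
\[
s^2(2+s)^2-(2-s^2)(3s^2+4s-2)=4(s^2+s-1)^2 .
\]
Hence $\pi_{ij}\le\rho\,\phi(q_{ij})+(1-\rho)q_{ij}$. By Birkhoff's theorem, $\frac1k\sum_{i,j}w_{ij}q_{ij}\le W$. Substituting into \eqref{eq:flow} gives
\[
W\le\frac\rho k\sum_{i,j}w_{ij}\phi(q_{ij})+(1-\rho)W,
\]
which rearranges to the claim.
\end{proof}

\subsection{An Allocation Rule for Distance Weight}\label{sec:rule}

The matrix $q$ depends on future arrivals, so only the analysis uses it. The analysis reserves for each edge a share of offline capacity proportional to $0.7+0.3q_{ij}$. We need one rule that collects enough weight within these shares, whatever $q$ is.

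Let $\Gamma=\sqrt{0.42}>0.64807$ and $r_0=7/(4\Gamma)\in(2.7003,2.7004)$. Define
\[
X(r)=\begin{cases}0.3(1+r),&0\le r\le r_0,\\[2pt] 0.6r_0-0.3(r_0-1)^2/(r-1),&r\ge r_0.\end{cases}
\]
The two pieces have the same value and slope at $r_0$. Thus $X$ is increasing and concave, with slope at most $0.3$. Also $0.3\le X<2$ and $X(7/3)=1$.

\begin{lemma}\label{lem:scalar}
For all $r,q\ge0$ and $0\le r'\le\min\{r,7/3\}$,
\begin{align}
r\min\{X(r),\,0.7+0.3q\}&\ge\Gamma r\phi(q)+(X(r)-1)-0.7(q-1),\label{eq:a}\\
r\min\{X(r),\,1\}&\ge\Gamma r'\phi(q)+(X(r)-1)-0.7(q-1).\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
Let $M(r)=\max_{0\le\pi\le5/2}(\Gamma r\pi-0.35\pi^2)$. This function is nondecreasing. It equals $0.3r^2$ for $r\le r_0$, and $0.6r_0r-0.3r_0^2$ for $r\ge r_0$. Using $\phi(q)^2\le2q$, we get in both ranges
\begin{equation}\label{eq:M}
(r-1)X(r)+0.3=M(r)\ge\Gamma r\phi(q)-0.7q .
\end{equation}
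This proves \eqref{eq:a} for the first term of the minimum.

For the second term, minimizing over $q$ gives
\[
0.3+0.7r+(0.3r+0.7)q-\Gamma r\sqrt{2q}\ \ge\ 0.3+\frac{0.49r}{0.3r+0.7}=\frac{29}{15}-\frac{343/90}{r+7/3}=:Y(r).
\]
So it suffices to show $X\le Y$. For $r\le r_0$ this follows from $0.3r+0.7<0.49/0.3$. For $r\ge r_0$, put
\[
b_1=0.3(r_0-1)^2>0.9312^2,\qquad b_2=58/9-2r_0>1.0215^2.
\]
Then
\[
\frac{29}{15}-X(r)=\frac{b_1}{r-1}+\frac{b_2}{10/3}\ge\frac{(\sqrt{b_1}+\sqrt{b_2})^2}{r+7/3}>\frac{343/90}{r+7/3},
\]
where the second step is the Cauchy--Schwarz inequality, and the third uses $1.9527^2>3.813>343/90$. This proves \eqref{eq:a}.

By \eqref{eq:M}, inequality \eqref{eq:b} follows from $r\min\{X(r),1\}-X(r)+0.3\ge M(r')$. For $r\le7/3$ the left side is $M(r)\ge M(r')$. For $r\ge7/3$ it is $r-X(r)+0.3$, which increases in $r$ and is therefore at least $M(7/3)\ge M(r')$.
\end{proof}

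\begin{definition}[Allocation rule]\label{def:rule}
Let $K$ and $1/\epsilon$ be positive integers. Given an arrival $v$ and a group $G\subseteq U$ with $|G|\ge K$, write $w_u=\|u-v\|$. Let $T$ consist of the $K$ points of $G$ furthest from $v$, and let $\bar w$ be the average of $w_u$ over $T$. If $\bar w=0$, allocate nothing. Otherwise take the smallest $b\in\{\epsilon\bar w,2\epsilon\bar w,\dots,\bar w\}$ with $\sum_{u\in T}X(w_u/b)\le K$, and set
\[
x_u=X(w_u/b)/K\quad(u\in T),\qquad x_u=0\quad(u\notin T).
\]
\end{definition}

The choice $b=\bar w$ is always feasible, because $X(r)\le0.3(1+r)$.

\begin{lemma}\label{lem:row}
Let $A\subseteq G$ have size $K$, and let $(q_u)_{u\in A}$ be nonnegative with average at most $1+\epsilon$. Put $c_u=0.7+0.3q_u$ for $u\in A$, and $c_u=1$ for $u\in G\setminus A$. Then
\[
R:=\sum_{u\in G}w_u\min\{x_u,c_u/K\}\ \ge\ \frac{\Gamma}{(1+6\epsilon)K}\sum_{u\in A}w_u\phi(q_u).
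\]
\end{lemma}
\begin{proof}
If $\bar w=0$, both sides vanish. Otherwise we first show that $b(1-\sum_ux_u)\le\epsilon\bar w$. This is clear if $b=\epsilon\bar w$. If not, let $b'=b-\epsilon\bar w$. The function $b\mapsto bX(w_u/b)$ is nondecreasing, since $X$ is concave and $X(0)>0$. By minimality of $b$,
\[
b\sum_ux_u\ge\frac{b'}K\sum_{u\in T}X(w_u/b')>b',
\]
as required.

Next, some point of $T$ has $X(w_u/b)\le1$, that is, $w_u/b\le7/3$. So every $u'\in A\setminus T$ has $w_{u'}/b\le7/3$. Fix a bijection $u\mapsto u'$ from $T\setminus A$ to $A\setminus T$. Apply \eqref{eq:a} to each $u\in T\cap A$ with $(r,q)=(w_u/b,q_u)$. Apply \eqref{eq:b} to each $u\in T\setminus A$ with $(r,r',q)=(w_u/b,w_{u'}/b,q_{u'})$. Summing and multiplying by $b/K$ gives
\[
R\ge\frac\Gamma K\sum_{u\in A}w_u\phi(q_u)-b\Big(1-\sum_ux_u\Big)-0.7\epsilon b
\ge\frac\Gamma K\sum_{u\in A}w_u\phi(q_u)-1.7\epsilon\bar w .
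\]
Finally, $R\ge0.3\bar w$ because $X\ge0.3$ and $c_u\ge0.7$. Hence $1.7\epsilon\bar w\le6\epsilon R$.
\end{proof}

\subsection{Matching with Approximate Prices}\label{sec:price}

We now recall the two-choice scheme of \cite{fhtz20}, with the closed-form ratio found in \cite{ghh21,bc21}. We give the analysis because our picks will not be exact maximizers.

Let $\Lambda=\frac{3+2\gamma}{6+3\gamma}>0.5086$. Set $f(0)=1$ and $a(0)=0$. For $j\ge1$, set
\[
f(j)=2^{-j}(1-\gamma)^{j-1},\qquad a(j)=\Lambda-\frac{1+\gamma}{2+\gamma}f(j).
\]
Then $a$ is increasing and $a(1)=(1-\Lambda)/2$. Substitution shows that, for all $j\ge0$,
\begin{equation}\label{eq:rec}
a(j+1)-a(j)+\tfrac12(\Lambda-a(j))=f(j)-f(j+1).
\end{equation}

Each arrival $v$ makes two successive \emph{picks}. Let $j_u(\theta)$ count the picks of $u$ so far whose weight exceeds $\theta$, and let $\alpha_u=\int_0^\infty a(j_u(\theta))\,d\theta$. The \emph{margin} of a pick of $u$ is $\Lambda w(u,v)-\alpha_u$, evaluated just before the pick. A pick may instead be a fresh dummy, which has margin $0$.

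If the two picks coincide, $v$ is assigned to that point. Otherwise Theorem~\ref{thm:ocs} selects one of them, and selecting a dummy discards $v$.

\begin{lemma}\label{lem:price}
For every fixed sequence of picks, with $\alpha_u$ evaluated at the end,
\[
\E[\alg]\ge\sum_u\alpha_u+\tfrac12\,(\text{sum of all margins}).
\]
\end{lemma}
\begin{proof}
Both sides are sums over $u$ of integrals over $\theta>0$, so fix $u$ and $\theta$. Call a pick of $u$ \emph{heavy} if its weight exceeds $\theta$. Suppose that $j$ picks of $u$ are heavy and that they form $\ell$ maximal runs among the picks of $u$. If $j=0$, both integrands vanish, so let $j\ge1$.

By \eqref{eq:rec}, $\alpha_u$ and the heavy picks together contribute $1-f(j)$ to the right side. All other picks contribute nonpositively, and at least $\ell-1$ of them contribute at most $-a(1)/2$. So the right integrand is at most $1-f(j)-(\ell-1)(1-\Lambda)/4$.

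The left integrand is the probability that $u$ receives an edge heavier than $\theta$. It equals $1$ if some arrival makes two heavy picks of $u$. Otherwise Theorem~\ref{thm:ocs} applies with at most $\ell$ runs, and the probability of failure is at most
\[
2^{-j}(1-\gamma)^{j-\ell}\le f(j)+2^{-j}(\ell-1)\gamma\le f(j)+(\ell-1)(1-\Lambda)/4 .
\]
The last step uses $\gamma\le1-\Lambda$, and $j\ge2$ whenever $\ell\ge2$.
\end{proof}

\section{Dynamic Data Structures}\label{sec:ds}

Section~\ref{sec:round} rounds allocations with small entries. Section~\ref{sec:fn} finds points of nearly maximum margin.

\subsection{Online Rounding with Free Disposal}\label{sec:round}

Here $1/\epsilon\ge2$ is an integer, and a fixed allocation $x$ is revealed one arrival at a time. Randomized disposal that preserves marginals also appears in \cite{jz24}. Favoring a vertex in the outcomes where its value is low appears in \cite{fh26}.

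\begin{lemma}\label{lem:load}
Suppose that $x_{ut}\le\sigma\le\epsilon$ for all $u,t$, and that $\sum_tx_{ut}\le L$ for all $u$, where $L\ge1$. There is an online rounding with
\[
\E[\alg]\ge(1-\epsilon)(1-3\sigma L\epsilon^{-7})\val(x).
\]
\end{lemma}
\begin{proof}
Each $u$ keeps deterministic masses $y_{us}$ on the arrivals $s$ so far. At time $t$ it sets $y_{ut}=(1-\epsilon)x_{ut}$, and then deletes its lightest mass until at most $1-\epsilon$ remains. The final masses satisfy $\sum_{u,t}w_{ut}y_{ut}=(1-\epsilon)\val(x)$.

Each $u$ also has a random state $Z_u$, initially $\bot$. We maintain $\Pr[Z_u=s]=y_{us}$. Just before time $t$, define
\[
h_u=1-\sum_{s<t}y_{us}\ge\epsilon,\qquad p_u=\frac{(1-\epsilon)x_{ut}}{h_u}\,\mathbf 1[Z_u=\bot]\le1,\qquad S_t=\sum_up_u .
\]
Step $t$ proceeds as follows.
\begin{enumerate}
\item If $S_t\le1$, choose at most one point, taking $u$ with probability $p_u$, and assign $v_t$ to it. If $S_t>1$, choose each $u$ independently with probability $p_u$, but discard $v_t$.
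\item Set $Z_u=t$ for every chosen $u$.
\item Perform the deletions. If $Z_u=s$ and a fraction $\xi$ of $y_{us}$ is deleted, reset $Z_u$ to $\bot$ with probability $\xi$, using an independent coin.
\end{enumerate}
Given the whole history, $u$ is chosen with probability $p_u$ in both cases of step 1. So the transition of $Z_u$ depends only on $Z_u$, and the invariant follows by induction.

Fix $u\ne u'$. Given the history, their joint transition is within total variation distance $2p_up_{u'}$ of the product of their two transitions. Couple the pair, step by step, with two independent chains. The coupling fails with probability at most $2\sum_tx_{ut}x_{u't}/\epsilon^2\le2\sigma L/\epsilon^2$. This bounds the covariance of $\mathbf 1[Z_u=\bot]$ and $\mathbf 1[Z_{u'}=\bot]$ at all times. Consequently
\[
\E[S_t]\le1-\epsilon,\qquad \operatorname{Var}[S_t]\le\frac\sigma\epsilon+\frac1{\epsilon^2}\cdot\frac{2\sigma L}{\epsilon^2}\le\frac{3\sigma L}{\epsilon^4}.
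\]
Chebyshev's inequality gives $\Pr[S_t>1]\le3\sigma L\epsilon^{-6}$.

Now let $y_{ut}$ denote the final mass. Given any history before time $t$, the probability that $Z_u=t$ at the end is $0$ or $y_{ut}/h_u$, and so is at most $y_{ut}/\epsilon$. Hence
\[
\Pr[Z_u=t\text{ at the end, and }S_t\le1]\ge y_{ut}(1-3\sigma L\epsilon^{-7}).
\]
On this event $v_t$ was assigned to $u$. For fixed $u$ these events are disjoint. Multiplying by $w_{ut}$ and summing completes the proof.
\end{proof}

We remove the bound $L$ by the shifting technique for weighted matching, as in \cite{gp13}.

\begin{theorem}\label{thm:round}
If all $x_{ut}\le\epsilon^{11}/6$, there is an online rounding with $\E[\alg]\ge(1-\epsilon)^5\val(x)$. If all nonzero entries are at least $\xi$, it takes $\poly(1/\epsilon,1/\xi)$ expected time per arrival.
\end{theorem}
\begin{proof}
Let $N=1/\epsilon$, and ignore edges of weight zero. The \emph{level} of a weight $w$ is $\lfloor\log_Nw\rfloor$. Choose a uniform residue modulo $N$, and drop all edges whose level has that residue. This retains a $1-\epsilon$ fraction of $\val(x)$ in expectation. The remaining levels form \emph{bands} of $N-1$ consecutive levels. Replace each $u$ by one copy per band. This does not decrease the value.

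Round weights down to powers of $1+\epsilon$, which retains another $1-\epsilon$ fraction. A band now contains at most $N^3$ distinct weights. Drop an edge if its copy has already received mass at least $1$ of the same rounded weight. This leaves the value unchanged, and each copy receives mass at most $L=2N^3$. Lemma~\ref{lem:load}, applied to the copies, retains a $(1-\epsilon)^2$ fraction.

Original weights in different bands differ by a factor greater than $N$. So the heaviest edge assigned to $u$ weighs at least $1-\epsilon$ times the sum of the maxima of its copies. This gives the fifth factor.

Copies are created on first use and stored in a hash table. An arrival touches at most $1/\xi$ copies, and each stores at most $L/\xi$ edges.
\end{proof}

\subsection{Furthest Neighbor Search with Prices}\label{sec:fn}

The next structure is that of \cite{i03,psss17}, with prices subtracted from its keys.

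\begin{theorem}\label{thm:fn}
Let $\kappa\in(0,1)$. There is a structure on $U$ that maintains a real price $p_u$ for each point, with $\widetilde O(dn^{1+\kappa^2})$ preprocessing time. Its initial randomness makes each fixed pair $(u^*,v)$ \emph{visible} with probability at least $1-10^{-4}$. A query $v$ returns a point $u$ with
\[
\|u-v\|-p_u\ge\kappa\|u^*-v\|-p_{u^*}\quad\text{for every visible pair }(u^*,v).
\]
A price change, or a query at a point fixed in advance, takes $\widetilde O(dn^{\kappa^2})$ expected time. Prices may depend arbitrarily on the randomness.
\end{theorem}
\begin{proof}
Let $\lambda=\sqrt{2\ln n}$, and let $\Psi(z)$ be the probability that a standard Gaussian exceeds $z$. Draw $J=\lceil10/\Psi(\kappa\lambda)\rceil=O(n^{\kappa^2}\sqrt{\log n})$ standard Gaussian vectors $g_i$. Call $(u,v)$ visible if $\langle g_i,u-v\rangle/\lambda\ge\kappa\|u-v\|$ for some $i$. This fails with probability at most $e^{-10}$.

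For each $i$, keep $U$ in a search tree ordered by $\langle g_i,u\rangle/\lambda-p_u$. A price change updates all $J$ trees. A query merges the trees to list pairs $(i,u)$ in decreasing order of the score $\langle g_i,u-v\rangle/\lambda-p_u$. It stops after the first pair with $\langle g_i,u-v\rangle/\lambda\le\|u-v\|$, or when no pair remains. It returns the listed point maximizing $\|u-v\|-p_u$.

If $u^*$ was listed, the guarantee is immediate. Otherwise every score of $u^*$ is at most the last listed score, which is at most the true value of the last listed point. Visibility then gives the guarantee.

The set of pairs that fail the stopping test does not depend on the prices. Its expected size is at most $nJ\Psi(\lambda)\le J$, which gives the time bound.
\end{proof}

\section{Combination}\label{sec:comb}

Section~\ref{sec:dist} proves the main result. Section~\ref{sec:ip} handles inner products and arbitrary numbers of arrivals. Section~\ref{sec:upper} bounds the achievable ratio.

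\subsection{Online Matching with Distance Weight}\label{sec:dist}

\begin{theorem}\label{thm:main}
Let $w(u,v)=\|u-v\|$, let $1/\epsilon\ge100$ be an integer, and let $K=12\epsilon^{-11}$. There is a data structure with the following operations.
\begin{itemize}
\item \textsc{Init}$(U,k)$ takes an integer $k$ with $K/\epsilon\le k\le n$, and runs in $O(nd)$ time.
\item \textsc{Update}$(v)$ evaluates $O(Kn/k)$ distances, and runs in $\poly(1/\epsilon)\cdot dn/k$ expected time.
\item \textsc{Query}$()$ returns $\alg$ in $O(1)$ time. After any $m\ge k$ arrivals,
\[
\E[\alg]\ge(1-18\epsilon)\sqrt{0.42}\cdot\opt_k .
\]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:i1} is the case $\epsilon=10^{-6}$ and $k=\min\{n,m\}$. The algorithm is as follows.
\begin{itemize}
\item \textsc{Init} sets $g=\lfloor k/((1+\epsilon)K+1)\rfloor$. It shuffles $U$ and forms $g$ disjoint groups of $\lfloor n/g\rfloor$ points each.
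\item \textsc{Update}$(v)$ sends $v$ to an independent, uniformly random group. It applies Definition~\ref{def:rule} in that group and passes the allocation to the rounding of Theorem~\ref{thm:round}.
\end{itemize}
The next two lemmas establish the theorem.

\begin{lemma}
\textsc{Init} and \textsc{Update} have the stated running times.
\end{lemma}
\begin{proof}
\textsc{Init} only stores and shuffles $U$. A group has $O(Kn/k)$ points. Once their distances to $v$ are known, we find $T$ by linear-time selection and $b$ in $O(K/\epsilon)$ time. Nonzero entries of $x$ are at least $0.3/K$, so rounding takes $\poly(1/\epsilon)$ expected time.
\end{proof}

\begin{lemma}
After $m\ge k$ arrivals, $\E[\alg]\ge(1-18\epsilon)\Gamma\cdot\opt_k$.
\end{lemma}
\begin{proof}
Let $U^*$ and $V^*$ be the endpoints of an optimal matching with $k$ edges. Lemma~\ref{lem:kernel} gives a matrix $q$ on $U^*\times V^*$ with
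\begin{equation}\label{eq:opt}
\opt_k\le\frac1k\sum_{u\in U^*,\,v\in V^*}w(u,v)\phi(q_{uv}).
\end{equation}

Fix a group $G$. The size of $G\cap U^*$ is hypergeometric, and the number of points of $V^*$ sent to $G$ is binomial. These counts are independent. Each has mean at least $k/g-1\ge(1+\epsilon)K$, and variance at most its mean. By Chebyshev's inequality, each is below $K$ with probability at most $2/(\epsilon^2K)\le\epsilon$.

Condition on both counts being at least $K$. Choose a uniform $K$-subset $A$ of $G\cap U^*$, and a uniform $K$-subset $B$ of the points of $V^*$ sent to $G$. By symmetry, $A$ and $B$ are independent uniform $K$-subsets of $U^*$ and $V^*$. Call $G$ \emph{good} if every row and column of $q$ restricted to $A\times B$ has average at most $1+\epsilon$.

Fix $u\in U^*$ and $v\in V^*$, and condition also on $u\in A$ and $v\in B$. Given $B$, each of the $K$ sums over $A$ consists of one term at most $9$ and $K-1$ samples without replacement. Those samples have total mean at most $(K-1)k/(k-1)\le K$. The same holds with $A$ and $B$ exchanged. By Hoeffding's inequality, $G$ fails to be good with conditional probability at most
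\[
2K\exp\big(-2(\epsilon K-9)^2/(81K)\big)\le\epsilon .
\]
Removing all conditioning, we obtain
\begin{equation}\label{eq:good}
\Pr[u\in A,\ v\in B,\ G\text{ is good}]\ge(1-\epsilon)^3(K/k)^2 .
\end{equation}

Suppose that $G$ is good. For $v\in B$, put $c_{uv}=0.7+0.3q_{uv}$ if $u\in A$, and $c_{uv}=1$ if $u\in G\setminus A$. Define
\[
y_{uv}=\frac{\min\{x_{uv},\,c_{uv}/K\}}{1+\epsilon}\qquad(u\in G,\ v\in B).
\]
Then $y\le x$, and $\sum_{v\in B}y_{uv}\le1$ for each $u\in G$. Applying Lemma~\ref{lem:row} to each $v\in B$ gives
\[
\sum_{u\in G,\,v\in B}w(u,v)y_{uv}\ge\frac{(1-7\epsilon)\Gamma}K\sum_{u\in A,\,v\in B}w(u,v)\phi(q_{uv}).
\]
The groups are disjoint, so the arrays $y$ of the good groups together are feasible in the definition of $\val(x)$. Therefore
\begin{align*}
\E[\val(x)]&\ge g\cdot\frac{(1-7\epsilon)\Gamma}{K}\cdot(1-\epsilon)^3\frac{K^2}{k^2}\sum_{u\in U^*,\,v\in V^*}w(u,v)\phi(q_{uv})\\
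&\ge(1-10\epsilon)\,\frac{gK}k\,\Gamma\cdot\opt_k\\
&\ge(1-13\epsilon)\,\Gamma\cdot\opt_k,
\end{align*}
where the first step uses \eqref{eq:good}, the second uses \eqref{eq:opt}, and the third uses $gK/k\ge\frac1{1+2\epsilon}-\frac Kk\ge1-3\epsilon$.

The allocation $x$ does not depend on the coins used for rounding, and its entries are at most $2/K=\epsilon^{11}/6$. Conditioning on $x$ and applying Theorem~\ref{thm:round} finishes the proof.
\end{proof}

\subsection{Inner Product Weight and Any Number of Arrivals}\label{sec:ip}

\begin{theorem}\label{thm:any}
In each case below there is a data structure in which \textsc{Init} takes $\widetilde O(nH)$ time, \textsc{Update} takes $\widetilde O(H)$ expected time, and \textsc{Query} takes $O(1)$ time. The guarantee holds after every arrival.
\begin{itemize}
\item For distance weight and $\kappa\in(0,1)$, we have $H=dn^{\kappa^2}$ and $\E[\alg]\ge0.508\,\kappa\cdot\opt$.
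\item For $w(u,v)=(\langle u,v\rangle)_+$ with $\|u\|\le D$, $\|v\|\le1$ and $0<\tau<D$, we have $H=(D/\tau)\,d\,n^{1-\tau/(2D)}$ and $\E[\alg]\ge0.508\,(\opt-n\tau)$.
\end{itemize}
\end{theorem}
\begin{proof}
Run the scheme of Section~\ref{sec:price} with prices $p_u=\alpha_u/\Lambda$. For each pick, find a candidate as described below. Pick it if its margin is nonnegative, and pick a dummy otherwise. The picks do not depend on the coins of Theorem~\ref{thm:ocs}, so Lemma~\ref{lem:price} applies once the Gaussian vectors are fixed.

If $w_{(i)}$ is the $i$-th largest weight among the picks of $u$, then $\alpha_u=\sum_i(a(i)-a(i-1))w_{(i)}$. The coefficients are geometric for $i\ge2$, so an augmented search tree maintains $\alpha_u$ in $O(\log m)$ time.

\emph{Distance weight.} The candidate is the answer of Theorem~\ref{thm:fn}. Let $(u^*,v)$ be a visible edge of a fixed optimal matching. Prices never decrease, so both margins of $v$ are at least $\Lambda\kappa w(u^*,v)-\alpha_{u^*}$, with $\alpha_{u^*}$ evaluated at the end. All terms in Lemma~\ref{lem:price} are nonnegative. Summing over the visible optimal edges gives
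\[
\E[\alg]\ge(1-10^{-4})\Lambda\kappa\cdot\opt\ge0.508\,\kappa\cdot\opt .
\]

\emph{Inner product weight.} Rescale so that $D=1$. Following \cite{ns15}, lift the points to
\[
\hat u=(u,\sqrt{1-\|u\|^2},0),\qquad \hat v=-(v,0,\sqrt{1-\|v\|^2}),
\]
so that $\|\hat u-\hat v\|^2=2+2\langle u,v\rangle\le4$. Let $\delta=\tau/\ln n$ and $\kappa^2=1-(\tau-\delta)/2$. Then $n^{\kappa^2}=O(n^{1-\tau/2})$. For each multiple $\beta\in[0,1]$ of $\delta$, keep a structure from Theorem~\ref{thm:fn} with prices $\sqrt{2+2(p_u+\beta)}$. All these structures use the same Gaussian vectors. Among their answers, the candidate is one of largest margin.

Let $(u^*,v)$ be an optimal edge whose lift is visible, and put $z=w(u^*,v)-p_{u^*}-\tau$. If $z\ge0$, take the grid value $\beta\in[z,z+\delta)$. Then
\[
2+2(p_{u^*}+\beta)\le\|\hat u^*-\hat v\|^2-2(\tau-\delta)\le\kappa^2\|\hat u^*-\hat v\|^2 .
\]
So the answer $u$ for this $\beta$ has $\|\hat u-\hat v\|^2\ge2+2(p_u+\beta)$, which means $\langle u,v\rangle-p_u\ge\beta\ge z$. The margin of the pick is therefore at least $\Lambda z$. This is also true when $z<0$. As before, each visible optimal edge contributes at least $\Lambda(w(u^*,v)-\tau)_+$ to the bound of Lemma~\ref{lem:price}. There are at most $n$ optimal edges, and the claim follows.
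\end{proof}

\subsection{Limits for Distance Weight}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Consider distance weight with $m=n$ known in advance.
\begin{itemize}
\item For even $n$, no randomized algorithm has ratio above $3/4$, even in the plane.
\item Suppose that an algorithm learns about each arrival only by evaluating, when it arrives, its distances to $Q=o(n)$ offline points. Then its ratio in $\R^n$ is at most $1/\sqrt2+o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
For the first claim, place $n/2$ offline points at each of two corners of a unit equilateral triangle. The first $n/2$ arrivals are at the third corner. The remaining arrivals are all at one of the two offline corners, chosen uniformly. Then $\opt=n$. Offline points at the chosen corner gain only from the first batch, of which they receive at most $n/4$ points in expectation. The other corner gains at most $n/2$.

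For the second claim, let $u_1,\dots,u_n$ be orthonormal, and let $v_t=-u_{\sigma(t)}$ for a uniform permutation $\sigma$. Each arrival has distance $2$ to its partner and $\sqrt2$ to every other offline point, so $\opt=2n$. Even given $\sigma(1),\dots,\sigma(t-1)$, the algorithm assigns $v_t$ to its partner with probability at most $\min\{1,(Q+1)/(n-t+1)\}$. These bounds sum to $o(n)$. Hence $\E[\alg]\le\sqrt2\,n+o(n)$.
\end{proof}

\section{Conclusion}

On large instances, Euclidean distance weights allow a competitive ratio that is impossible for general weights, and a constant number of distance evaluations per arrival suffices to reach it. For $m=n$, the best asymptotic ratio of such sampling algorithms lies between $0.648$ and $1/\sqrt2$. Its exact value remains open. We also do not know whether $1-1/e$ can be beaten when the instance is small, or when the sequence may stop at an unknown time before $n$.

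\end{document}
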